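\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{A shooting proof of well-posedness for a class of\\ mean field type FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the global existence and uniqueness theorem of Hua and Luo for mean field type FBSDEs. In this theorem the forward component is scalar, the drifts and the terminal condition are affine in the state and Lipschitz in its expectation, and the coefficients obey sign conditions. These conditions make the ODE for the expectations order preserving in reversed time. One resulting inequality solves both the boundary value problem for the expectations and the Riccati equation that decouples the system, with no local theory and no pasting. The construction also gives the Lipschitz decoupling field. For deterministic data that are continuous in time and continuously differentiable in the expectations, this field is the unique classical solution of the master equation with bounded first-order space derivatives.
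\end{abstract}

\noindent\textbf{MSC-classification}: 60H30, 49N80, 34B15.

\section{Introduction}

When the agents in a mean field game or control problem of linear-quadratic type interact through averages, the stochastic maximum principle leads to a forward-backward stochastic differential equation (FBSDE) whose coefficients involve the expectation of its solution, see \cite{CD}. This paper concerns the system
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_s&=\big[b_1(s)X_s+b_2(s)Y_s+b_0(s,\E[X_s],\E[Y_s])\big]ds+\sigma(s,X_s,Y_s,\E[X_s],\E[Y_s])\,dW_s,\\
dY_s&=-\big[f_1(s)X_s+f_2(s)Y_s+f_0(s,\E[X_s],\E[Y_s])\big]ds+Z_s\,dW_s,\\
X_t&=\eta,\qquad Y_T=h_1X_T+h_2(\E[X_T]),
\end{aligned}\right.
\end{equation}
on $[t,T]$, where $X$ is scalar and $Y$ takes values in $\R^n$. The coefficients $b_0,f_0,h_2,\sigma$ may be random, and $\sigma$ may degenerate.

Lipschitz continuity alone does not make such a system solvable on a long interval. Carmona and Delarue \cite{CD13} obtained existence for mean field FBSDEs from Schauder's theorem, under boundedness and non-degeneracy assumptions. Bensoussan et al.\ \cite{BYZ} and Tian and Yu \cite{TY} used the continuation method under monotonicity assumptions. Hua and Luo \cite[Theorem 3.2]{HL} proved that \eqref{fbsde} is uniquely solvable for every $T$ under Lipschitz assumptions and componentwise sign conditions, recalled below as (A1)--(A3). Their proof, the only one we know, follows the decoupling field method of Ma et al.\ \cite{MWZZ}. It starts from short-time solvability, bounds the Lipschitz constant of the decoupling field with the help of a separate global existence theorem \cite{HL22}, and pastes local solutions.

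We prove their theorem, under the same hypotheses, by a direct construction. The pair $(\E[X],\E[Y])$ satisfies an ODE, which we solve backward from a trial value $a$ of $\E[X_T]$. This is a Lipschitz Cauchy problem, so its solution $(m^a,y^a)$ exists on all of $[0,T]$. The sign conditions make the backward flow order preserving, and therefore
\[
m^a_s-m^{a'}_s\ge e^{-2KT}(a-a')\qquad\text{for }a>a',
\]
where $K$ is the constant in (A1). This inequality is used twice. First, exactly one $a$ meets the initial condition, which determines the expectations. Second, for the linear part of the system, it keeps the denominator of a Riccati solution $P=v/u$ away from zero. The substitution $Y=PX+\varphi$ then leaves a linear BSDE followed by a Lipschitz SDE.

The ingredients are known. The reduction to a forward-backward ODE for the means and a Riccati equation is standard for linear-quadratic mean field games, see Bensoussan et al.\ \cite{BSYY} and Carmona et al.\ \cite{CDL}. The substitution $Y=PX+\varphi$ appears in \cite[Section 4]{HL}, where it describes a solution already known to exist. Shooting with a lower bound on the slope is classical \cite{Keller}. Order preservation for cooperative ODEs goes back to M\"uller and Kamke \cite{Kamke}, and the formula $P=v/u$ is a case of Radon's lemma, see \cite{Freiling}. We prove the little that we need of each. Our contribution is the observation that, taken in this order, they replace all the FBSDE theory in the original proof.

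The construction also yields the extension for $n=1$, the representation of the decoupling field, and the master equation treated in \cite{HL}. For the last of these we invert characteristics, as is done for other reduced master equations by Lasry et al.\ \cite{LLS}; see also Graber and M\'esz\'aros \cite{GM}. Here the data are deterministic and $C^1$ in the expectations. To obtain a solution that is $C^1$ in time we also assume that the coefficients are continuous in time. This assumption is not listed in \cite{HL}, but it cannot simply be dropped (Remark \ref{rem:time}). Without it we solve the master equation for almost every time.

Section 2 fixes notations. Section 3 contains the proof of the main theorem, followed by the extension for $n=1$ and a comparison with the original argument. Sections 4 and 5, which the main proof does not use, treat the decoupling field and the master equation.

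\section{Notations}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\cF_s)_{0\le s\le T}$. We write $|\cdot|$ for the Euclidean norm. Inequalities and monotonicity for vectors are componentwise. The space $\mathbb S^2$ consists of the continuous adapted processes with $\E[\sup_s|X_s|^2]<\infty$, and $\mathbb H^2$ of the predictable processes with $\E[\int|Z_s|^2ds]<\infty$. Solutions of ODEs are absolutely continuous, and a dot denotes the time derivative. Time arguments of coefficients are often omitted.

Besides It\^o's formula and Gronwall's inequality, Section 3 uses only the following textbook facts; see \cite[Chapters 3 and 4]{Zhang} for the stochastic ones.
\begin{itemize}
\item[(S1)] Let a vector field be measurable in time, uniformly Lipschitz in the state, and integrable in time at the origin. Then its ODE has a unique global solution for each initial or terminal value, and the Picard iterates converge to it.
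\item[(S2)] Let $\mu,\varsigma$ be progressively measurable and uniformly Lipschitz in $x$, and suppose that $\E[(\int|\mu(s,0)|ds)^2+\int|\varsigma(s,0)|^2ds]<\infty$. Then $dX_s=\mu(s,X_s)ds+\varsigma(s,X_s)dW_s$ has a unique solution in $\mathbb S^2$ for each initial value $X_t\in L^2(\cF_t)$.
\item[(S3)] Let $D$ be a bounded measurable deterministic matrix function, $\xi\in L^2(\cF_T)$, and $g$ progressively measurable with $\E[(\int|g_s|ds)^2]<\infty$. Then $d\varphi_s=-(D_s\varphi_s+g_s)ds+z_sdW_s$, $\varphi_T=\xi$, has a unique solution in $\mathbb S^2\times\mathbb H^2$. It is given by martingale representation and
\begin{equation}\label{linear}
R_s\varphi_s=\E\Big[\xi+\int_s^TR_rg_r\,dr\,\Big|\,\cF_s\Big],\qquad\text{where }\dot R=RD,\quad R_T=I.
\end{equation}
\end{itemize}

\section{Solvability of the mean field type FBSDE}

Let $K>0$. We regard $b_2$ as a row vector and write $\theta=(m,y)\in\R\times\R^n$ for the arguments occupied by the expectations.
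\begin{itemize}
\item[\textbf{(A1)}] The coefficients $b_1,b_2,f_1,f_2$, with values in $\R,\R^{1\times n},\R^n,\R^{n\times n}$, are deterministic and measurable. They and the constant $h_1\in\R^n$ are bounded by $K$. The coefficients $b_0,f_0,\sigma$, with values in $\R,\R^n,\R^{1\times d}$, are progressively measurable, and the $\R^n$-valued $h_2$ is $\cF_T$-measurable. These four are $K$-Lipschitz in each space argument, and
\[
\E\Big[\Big(\int_0^T\big(|b_0(s,0)|+|f_0(s,0)|\big)ds\Big)^2+\int_0^T|\sigma(s,0)|^2ds+|h_2(0)|^2\Big]<\infty.
\]
\end{itemize}
Define the averaged coefficients
\begin{gather*}
B(s,m,y)=b_1m+b_2y+\E[b_0(s,m,y)],\qquad F(s,m,y)=f_1m+f_2y+\E[f_0(s,m,y)],\\
H(m)=h_1m+\E[h_2(m)].
\end{gather*}
On the null set of times at which the expectations do not exist, we set $B=F=0$. The sign conditions are the following.
\begin{itemize}
\item[\textbf{(A2)}] We have $f_2^{ij}\ge0$ for $i\neq j$, and either\\
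(i) $h_1\ge0$, $f_1\ge0$ and $b_2\le0$; or\\
(ii) $h_1\le0$, $f_1\le0$ and $b_2\ge0$.
\item[\textbf{(A3)}] The function $F^i$ is nondecreasing in $y^j$ for $i\ne j$, and either\\
(i) $H$ and $F$ are nondecreasing in $m$, and $B$ is nonincreasing in each $y^j$; or\\
(ii) $H$ and $F$ are nonincreasing in $m$, and $B$ is nondecreasing in each $y^j$.
\end{itemize}

\begin{remark}
In \cite{HL}, (A3) is expressed through the signs of $h_1^i+\E[h_2^i]$, $f_1^i+\E[f_3^i]$, $b_2^j+\E[b_4^j]$ and $f_2^{ij}+\E[f_4^{ij}]$. In the notation of that paper, these are the difference quotients of $H^i$, of $F^i$ in $m$, of $B$ in $y^j$ and of $F^i$ in $y^j$. Their signs give the monotonicity stated above.

The alternatives in (A2) and (A3) may be chosen independently of each other. As in the proof in \cite{HL}, each choice is made once for all indices, times and arguments. It cannot be allowed to vary with time: if $n=1$, $T=2$, $f_1=\mathbf 1_{[1,2]}$, $b_2=\mathbf 1_{[0,1)}$ and the other coefficients vanish, then \eqref{fbsde} on $[0,2]$ forces $\E[X_0]=0$.
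\end{remark}

Our main purpose is to prove the following theorem. The case $t=0$, $\eta=x$ is \cite[Theorem 3.2]{HL}, and general initial data appear in \cite[Remark 3.8]{HL}.

\begin{theorem}[Hua and Luo]\label{main}
Assume (A1)--(A3). For all $t\in[0,T]$ and $\eta\in L^2(\cF_t;\R)$, the system \eqref{fbsde} has exactly one solution $(X,Y,Z)\in\mathbb S^2(\R)\times\mathbb S^2(\R^n)\times\mathbb H^2(\R^{n\times d})$.
\end{theorem}

The idea is to shoot from the terminal time. Put $G=(-B,F)$, which is $4K$-Lipschitz in $\theta$. For $a\in\R$, let $\theta^a=(m^a,y^a)$ be the solution on $[0,T]$ of
\begin{equation}\label{shoot}
-\dot\theta^a_s=G(s,\theta^a_s),\qquad\theta^a_T=(a,H(a)),
\end{equation}
given by (S1). By Gronwall's inequality,
\begin{equation}\label{upper}
|\theta^a_s-\theta^{a'}_s|\le(1+2K)e^{4KT}|a-a'|.
\end{equation}
The sign conditions enter only through the next lemma.

\begin{lemma}\label{key}
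Assume (A1) and (A3). For all $a>a'$ and $s\in[0,T]$,
\begin{equation}\label{lower}
m^a_s-m^{a'}_s\ge e^{-2KT}(a-a').
\end{equation}
\end{lemma}

\begin{proof}
The change of variable $y\mapsto-y$ leaves $m^a$ unchanged and turns (A3)(ii) into (A3)(i), so we assume (i). Then each component of $G$ is nondecreasing in all the other coordinates, and $w=\theta^a-\theta^{a'}$ satisfies $w_T\ge0$.

Pass from $\theta^{a'}_s$ to $\theta^a_s$ one coordinate at a time. Let the $l$-th column of the matrix $A_s$ be the difference quotient of $G(s,\cdot)$ at the $l$-th move, or zero if $w^l_s=0$. Then $-\dot w=Aw$. The entries of $A$ are measurable and bounded by $2K$, and those off the diagonal are nonnegative. Hence $A+2KI$ has nonnegative entries. The function $\tilde w_s=e^{2K(T-s)}w_s$ solves
\[
\tilde w_s=w_T+\int_s^T(A_r+2KI)\,\tilde w_r\,dr.
\]
All Picard iterates of this equation started from $w_T\ge0$ are at least $w_T$, so $\tilde w_s\ge w_T$. The first coordinate gives \eqref{lower}.
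\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: the expectations.} If $(X,Y,Z)$ solves \eqref{fbsde}, then $(\E[X],\E[Y])$ solves
\begin{equation}\label{bvp}
\dot m=B(s,m,y),\qquad\dot y=-F(s,m,y),\qquad m_t=\E[\eta],\qquad y_T=H(m_T).
\end{equation}
The solutions of \eqref{bvp} are the restrictions to $[t,T]$ of those $\theta^a$ for which $m^a_t=\E[\eta]$. By \eqref{upper} and \eqref{lower}, the map $a\mapsto m^a_t$ is continuous, strictly increasing and onto $\R$. So \eqref{bvp} has exactly one solution $\theta=(m,y)$.

By the \emph{frozen system} we mean \eqref{fbsde} with $(\E[X],\E[Y])$ replaced by this $\theta$. A triple solves \eqref{fbsde} if and only if it solves the frozen system and $(\E[X],\E[Y])=\theta$.

\textbf{Step 2: the Riccati equation.} For the data with $b_0,f_0,h_2$ replaced by zero, (A3) is exactly (A2). Lemma \ref{key} for these data, with $a=1$ and $a'=0$, shows that the solution of
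\[
\dot u=b_1u+b_2v,\qquad\dot v=-f_1u-f_2v,\qquad(u_T,v_T)=(1,h_1)
\]
satisfies $u\ge e^{-2KT}$. Thus $P=v/u$ is bounded and absolutely continuous on $[0,T]$, and
\begin{equation}\label{riccati}
\dot P+P(b_1+b_2P)+f_1+f_2P=0,\qquad P_T=h_1.
\end{equation}

\textbf{Step 3: the frozen system.} Put $\varphi=Y-PX$ and $z=Z-P\sigma(\cdot,X,Y,\theta)$. The map $(X,Y,Z)\mapsto(X,\varphi,z)$ is a bijection of $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$. By the product rule and \eqref{riccati}, the frozen system is equivalent to
\begin{align}
d\varphi_s&=-\big[(f_2+P_sb_2)\varphi_s+f_0(s,\theta_s)+P_sb_0(s,\theta_s)\big]ds+z_s\,dW_s,\label{back}\\
dX_s&=\big[(b_1+b_2P_s)X_s+b_2\varphi_s+b_0(s,\theta_s)\big]ds+\sigma(s,X_s,P_sX_s+\varphi_s,\theta_s)\,dW_s,\label{forw}
\end{align}
with $\varphi_T=h_2(m_T)$ and $X_t=\eta$. Equation \eqref{back} does not involve $X$, and has a unique solution by (S3). Given $\varphi$, equation \eqref{forw} has a unique solution by (S2). So the frozen system has exactly one solution.

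\textbf{Step 4: consistency.} Taking expectations in \eqref{back} and \eqref{forw}, we see that $(\psi,\chi)=(\E[\varphi],\E[X])$ solves
\begin{align*}
-\dot\psi&=(f_2+Pb_2)\psi+\E[f_0(s,\theta_s)]+P\,\E[b_0(s,\theta_s)],&\psi_T&=\E[h_2(m_T)],\\
\dot\chi&=(b_1+b_2P)\chi+b_2\psi+\E[b_0(s,\theta_s)],&\chi_t&=\E[\eta].
\end{align*}
By \eqref{bvp} and \eqref{riccati}, so does $(y-Pm,m)$. Uniqueness for the first linear ODE gives $\E[\varphi]=y-Pm$, and then uniqueness for the second gives $\E[X]=m$. Hence $\E[Y]=y$, and Step 1 concludes the proof.
\end{proof}

\subsection{The one-dimensional extension}

For $n=1$, the sign conditions are relaxed in \cite[Theorem 3.10]{HL}. Only Lemma \ref{key} has to be replaced. Given $(m,y)$ and $(m',y')$, set
\begin{align*}
\alpha&=b_1+\E\Big[\frac{b_0(s,m,y)-b_0(s,m',y)}{m-m'}\Big],&
\beta&=b_2+\E\Big[\frac{b_0(s,m',y)-b_0(s,m',y')}{y-y'}\Big],
\end{align*}
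with $0/0=0$. Define $\gamma,\delta$ in the same way from $f_1,f_2,f_0$, and let
\[
\kappa=h_1+\E\Big[\frac{h_2(m)-h_2(m')}{m-m'}\Big],\qquad Q(p)=\gamma+(\alpha+\delta)p+\beta p^2,\qquad M_k=\big(k+(k+1)T\big)e^{2kT}.
\]
We say that the data satisfy $(C_k)$ if, for some constant $\lambda$, one of the following two lines holds for all values of the arguments:
\begin{align*}
&\lambda\le\kappa,\qquad Q(\lambda)\ge0,\qquad\beta\le M_k^{-2};\\
&\lambda\ge\kappa,\qquad Q(\lambda)\le0,\qquad\beta\ge-M_k^{-2}.
\end{align*}
The assumptions below are implied by those with the same labels in \cite{HL}.
\begin{itemize}
\item[\textbf{(B1)}] The data with $b_0,f_0,h_2$ replaced by zero satisfy $(C_K)$.
\item[\textbf{(B2)}] The full data satisfy $(C_{2K})$.
\end{itemize}

\begin{theorem}[Hua and Luo]
If $n=1$, the conclusion of Theorem \ref{main} holds under (A1), (B1) and (B2).
\end{theorem}

\begin{proof}
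It suffices to prove \eqref{lower}, with some positive constant in place of $e^{-2KT}$, for both sets of data. Take $k=K$ or $k=2K$ accordingly, so that $\alpha,\beta,\gamma,\delta,\kappa$ are bounded by $k$. After changing $y$ to $-y$ if necessary, the first line of $(C_k)$ holds. With the coefficients evaluated along $\theta^a$ and $\theta^{a'}$, the pair $(u,v)=(\theta^a-\theta^{a'})/(a-a')$ solves
\[
\dot u=\alpha u+\beta v,\qquad-\dot v=\gamma u+\delta v,\qquad(u_T,v_T)=(1,\kappa).
\]
On any interval $[r,T]$ where $u>0$, the ratio $p=v/u$ solves $-\dot p=Q(p)$ with $p_T=\kappa$.

We use the barriers of \cite{HL,MWZZ}. The solution of $-\dot q=2kq+k+1$, $q_T=k$, satisfies $0\le q\le M_k$, so $-\dot q\ge Q(q)$. Also $Q(\lambda)\ge0$. Thus both $\zeta=q-p$ and $\zeta=p-\lambda$ satisfy $\zeta_T\ge0$ and an inequality $-\dot\zeta\ge\ell\zeta$ with $\ell$ bounded. Hence $\lambda\le p\le M_k$ on $[r,T]$, and
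\[
u_r=\exp\Big(-\int_r^T(\alpha+\beta p)\,ds\Big)\ge e^{-kT(1+|\lambda|+M_k)}.
\]
By continuity $u$ cannot vanish, so this bound holds on $[0,T]$.
\end{proof}

\subsection{Comparison to the existing proof}

The proof of Theorem \ref{main} in \cite{HL} imports three results on coupled systems: short-time solvability of mean field FBSDEs, global solvability of the frozen system from \cite{HL22}, and a stability estimate for FBSDEs. It then runs two inductions over short intervals, one to estimate the expectations and one to paste solutions. None of these is used above.

The point of contact is \cite[Lemma 3.5]{HL}, which also linearizes the equation for the expectations by difference quotients. There the comparison theorem is applied to the ratio of the increments of $\E[Y]$ and $\E[X]$. This ratio solves a quadratic system, so one must first show locally that it is defined, and then bound it from both sides before moving to the next interval. Lemma \ref{key} works with the increments themselves, parametrized at time $T$. They solve a linear system and exist on $[0,T]$ from the outset, so one positivity argument suffices.

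\section{Representation of the solution}

Let $a(t,\cdot)$ be the inverse of $a\mapsto m^a_t$. Let $\varphi^a$ solve \eqref{back} on $[0,T]$ with $\theta=\theta^a$ and $\varphi^a_T=h_2(a)$. Define the random field
\begin{equation}\label{U}
U(t,x,\nu)=P_tx+\varphi_t^{a(t,\nu)}.
\end{equation}
The affine representation and the Lipschitz estimate of \cite[Theorem 4.2 and Lemma 3.6]{HL} can now be read off from the construction.

\begin{theorem}\label{rep}
Assume (A1)--(A3), and let $a=a(t,\E[\eta])$. The solution of \eqref{fbsde} satisfies
\[
\E[X_s]=m^a_s,\qquad Y_s=P_sX_s+\varphi^a_s=U(s,X_s,\E[X_s]),\qquad s\in[t,T].
\]
There is a constant $C$, depending only on $K$ and $T$, such that for all $t,x,x',\nu,\nu'$,
\[
|U(t,x,\nu)-U(t,x',\nu')|\le C\big(|x-x'|+|\nu-\nu'|\big)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
The identities follow from the proof of Theorem \ref{main} and $a(s,m^a_s)=a$. By \eqref{upper} and \eqref{lower} for the linear data, $|P|\le(1+2K)e^{6KT}$. Formula \eqref{linear} and \eqref{upper} then give $|\varphi^a_t-\varphi^{a'}_t|\le C|a-a'|$ a.s.\ for all $a,a'$. Finally, $a(t,\cdot)$ is $e^{2KT}$-Lipschitz by \eqref{lower}.
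\end{proof}

\section{Solutions of the related master equation}

The master equation associated with \eqref{fbsde} is
\begin{equation}\label{master}
\left\{\begin{aligned}
&\partial_tU+\partial_xU\,\big[b_1x+b_2U+b_0(t,\nu,\bar U)\big]+\tfrac12\partial_{xx}U\,|\sigma(t,x,U,\nu,\bar U)|^2\\
&\qquad+\partial_\nu U\,\big[b_1\nu+b_2\bar U+b_0(t,\nu,\bar U)\big]+f_1x+f_2U+f_0(t,\nu,\bar U)=0,\\
&U(T,x,\nu)=h_1x+h_2(\nu).
\end{aligned}\right.
\end{equation}
Here $U$ and its derivatives are evaluated at $(t,x,\nu)$, and $\bar U=\E[U(t,\eta,\nu)]$, where $\eta\in L^2(\cF_t;\R)$ has mean $\nu$. We use the following assumption from \cite{HL}.
\begin{itemize}
\item[\textbf{(A4)}] The coefficients $b_0,f_0,\sigma,h_2$ are deterministic and are bounded by $K$ when their space arguments vanish. The functions $b_0(t,\cdot)$, $f_0(t,\cdot)$ and $h_2$ are $C^1$.
\end{itemize}
By a \emph{solution} of \eqref{master} we mean a function $U:[0,T]\times\R^2\to\R^n$ with the stated terminal value such that:
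\begin{itemize}
\item $U,\partial_xU,\partial_{xx}U,\partial_\nu U$ are jointly continuous, and $\partial_xU,\partial_\nu U$ are bounded;
\item $U$ is absolutely continuous in $t$, and there is a null set $N\subset[0,T]$ such that, for $t\notin N$, the derivative $\partial_tU$ exists and the equation holds for all $x$ and $\eta$.
\end{itemize}
The solution is \emph{classical} if $N$ can be taken empty and $\partial_tU$ is continuous. The next result corresponds to \cite[Theorem 5.3]{HL}.

\begin{theorem}\label{thm:master}
Assume (A1)--(A4). Then \eqref{U} is the only solution of \eqref{master}. It is classical if, in addition, $b_0,b_1,b_2,f_0,f_1,f_2$ are continuous in time.
\end{theorem}

\begin{proof}
By \eqref{linear}, $\varphi^a$ is now deterministic, so $\varphi^a=y^a-Pm^a$ by Step 4 of the proof of Theorem \ref{main}. Thus
\[
U(t,x,\nu)=P_t(x-\nu)+V(t,\nu),\qquad\text{where }V(t,\nu)=y_t^{a(t,\nu)},
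\]
and $\bar U=V(t,\nu)$ for every $\eta$ with mean $\nu$.

\textbf{Regularity.} The quotient $w=(\theta^a-\theta^{a'})/(a-a')$ solves
\[
-\dot w_s=\Big(\int_0^1\partial_\theta G\big(s,\rho\theta^a_s+(1-\rho)\theta^{a'}_s\big)d\rho\Big)w_s,\qquad
w_T=\Big(1,\int_0^1H'\big(\rho a+(1-\rho)a'\big)d\rho\Big).
\]
This linear problem also makes sense for $a=a'$. By dominated convergence and Gronwall's inequality, its solution is continuous in $(a,a')$, uniformly in $s$. Hence $\partial_a\theta^a_s$ exists and is jointly continuous. By \eqref{lower}, we have $\partial_am^a_s\ge e^{-2KT}$ and $|a(s,\nu)-a|\le e^{2KT}|\nu-m^a_s|$, so $a(\cdot,\cdot)$ is continuous. It follows that $V$ and
\[
\partial_\nu V(t,\nu)=\frac{\partial_ay^a_t}{\partial_am^a_t}\Big|_{a=a(t,\nu)}
\]
are continuous, and $\partial_\nu V$ is bounded by \eqref{upper}.

\textbf{Existence.} With $a=a(t,\nu)$, we have
\begin{equation}\label{incr}
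V(s,\nu)-V(t,\nu)=(y^a_s-y^a_t)-\big(V(s,m^a_s)-V(s,m^a_t)\big).
\end{equation}
Since $G$ is bounded on bounded sets, this shows that $V(\cdot,\nu)$ is Lipschitz. Let $N$ be the complement of the set of common Lebesgue points of $b_1,b_2,f_1,f_2$ and of $G(\cdot,\theta)$, $\theta\in\mathbb Q^{1+n}$. It is a null set, and it is empty if the coefficients are continuous in time. As $G$ is uniformly Lipschitz in $\theta$, equation \eqref{riccati} and all the equations \eqref{shoot} hold at every $t\notin N$. For such $t$, dividing \eqref{incr} by $s-t$ and letting $s\to t$ gives
\begin{equation}\label{transport}
\partial_tV+\partial_\nu V\,B(t,\nu,V)+F(t,\nu,V)=0.
\end{equation}
Since $\partial_xU=P$, $\partial_{xx}U=0$ and $\partial_\nu U=\partial_\nu V-P$, the left side of \eqref{master} equals
\[
\big[\dot P+P(b_1+b_2P)+f_1+f_2P\big](x-\nu)+\big[\partial_tV+\partial_\nu V\,B(t,\nu,V)+F(t,\nu,V)\big]=0.
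\]
The terminal condition follows from $P_T=h_1$ and $V(T,\cdot)=H$. If the coefficients are continuous in time, then so is $\partial_tU$, jointly in all variables, by \eqref{riccati} and \eqref{transport}.

\textbf{Uniqueness.} Let $\tilde U$ be a solution. Fix $t>0$ and $\nu\in\R$, and put $\eta=\nu+W^1_t$. Insert $Y_s=\tilde U(s,X_s,\E[X_s])$ into the forward equation of \eqref{fbsde}. The result is a McKean--Vlasov SDE whose coefficients are bounded at the origin and uniformly Lipschitz in the state and, for the $2$-Wasserstein distance, in its law. Such an equation has a solution in $\mathbb S^2$ \cite[Section 4.2]{CD}.

Equation \eqref{master} with a constant random variable shows that, off the null set of times, $\partial_t\tilde U$ is locally bounded and is continuous in $(x,\nu)$. So the time increments in the usual proof of It\^o's formula converge by dominated convergence, and the formula applies to $Y_s$. Together with \eqref{master}, used at time $s$ with the random variable $X_s$, it shows that $(X,Y,\partial_x\tilde U\,\sigma)$ solves \eqref{fbsde}. Theorems \ref{main} and \ref{rep} give $\tilde U(t,\eta,\nu)=U(t,\eta,\nu)$ a.s. The law of $\eta$ has full support, so by continuity $\tilde U=U$ for $t>0$, and then also for $t=0$.
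\end{proof}

\begin{remark}\label{rem:time}
Assumptions (A1)--(A4) alone do not give differentiability at every time. Take $n=1$, $f_1=\mathbf 1_{[0,T/2]}$ and all other coefficients zero. The only solution of \eqref{master} is then $U(t,x,\nu)=(T/2-t)^+x$, which is not classical. Theorem \ref{main} needs no continuity in time.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BSYY} A.~Bensoussan, K.~C.~J. Sung, S.~C.~P. Yam, and S.~P. Yung, \emph{Linear-quadratic mean field games}, J. Optim. Theory Appl., 169 (2016), pp.~496--529; arXiv:1404.5741.

\bibitem{BYZ} A.~Bensoussan, S.~C.~P. Yam, and Z.~Zhang, \emph{Well-posedness of mean-field type forward-backward stochastic differential equations}, Stochastic Process. Appl., 125 (2015), pp.~3327--3354.

\bibitem{CD13} R.~Carmona and F.~Delarue, \emph{Mean field forward-backward stochastic differential equations}, Electron. Commun. Probab., 18 (2013), no.~68.

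\bibitem{CD} R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.

\bibitem{CDL} R.~Carmona, F.~Delarue, and A.~Lachapelle, \emph{Control of McKean--Vlasov dynamics versus mean field games}, Math. Financ. Econ., 7 (2013), pp.~131--166; arXiv:1210.5771.

\bibitem{Freiling} G.~Freiling, \emph{A survey of nonsymmetric Riccati equations}, Linear Algebra Appl., 351--352 (2002), pp.~243--270.

\bibitem{GM} P.~J. Graber and A.~R. M\'esz\'aros, \emph{On some mean field games and master equations through the lens of conservation laws}, arXiv:2208.10360 (2022).

\bibitem{HL22} T.~Hua and P.~Luo, \emph{A unified approach to global solvability for FBSDEs with diagonal generators}, arXiv:2211.00913 (2022).

\bibitem{HL} T.~Hua and P.~Luo, \emph{Well-posedness for a class of mean field type FBSDEs and classical solutions of related master equations}, arXiv:2307.11536 (2023).

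\bibitem{Kamke} E.~Kamke, \emph{Zur Theorie der Systeme gew\"ohnlicher Differentialgleichungen. II}, Acta Math., 58 (1932), pp.~57--85.

\bibitem{Keller} H.~B. Keller, \emph{Numerical Methods for Two-Point Boundary-Value Problems}, Blaisdell, 1968.

\bibitem{LLS} J.-M. Lasry, P.-L. Lions, and B.~Seeger, \emph{Dimension reduction techniques in deterministic mean field games}, arXiv:2105.02718 (2021).

\bibitem{MWZZ} J.~Ma, Z.~Wu, D.~Zhang, and J.~Zhang, \emph{On well-posedness of forward-backward SDEs---a unified approach}, Ann. Appl. Probab., 25 (2015), pp.~2168--2214.

\bibitem{TY} R.~Tian and Z.~Yu, \emph{Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems}, arXiv:2203.14654 (2022).

\bibitem{Zhang} J.~Zhang, \emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, 2017.

\end{thebibliography}
\end{document}
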